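\documentclass[aip,cha,amsmath,amssymb,preprint]{revtex4-1}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cJ}{\mathcal{J}}

\begin{document}

\title{How much text reveals a social network: a sharp threshold in the quoter model with geometric quote lengths}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
In the quoter model of Bagrow and Mitchell, members of a social network write streams of words and copy short passages from their neighbors.
We ask how much text is needed to recover the network.
We assume a known common vocabulary distribution on $z$ words, geometric passage lengths with known continuation probability $\theta$, time counted in words, and unobserved passage boundaries.
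The probabilities of writing original text and of quoting along a link are bounded away from zero.
There is a threshold at $z\theta^2=1$.
Above it, $(\log N)^{1/\beta+o(1)}$ words per person are necessary and sufficient to recover all links of an $N$-node directed network, for an explicit exponent $\beta$.
Below it, every method needs at least a positive power of $N$ words per person.
The optimal exponent is attained by a pairwise test that counts improbable shared phrases, even in the presence of common sources, chains, cycles, and unobserved individuals.
On fixed acyclic networks we also determine the exponent of the predictive information that flows from an independent source to an individual $d$ links away.
\end{abstract}

\maketitle

\begin{quotation}
Two people may use the same phrase because one copied the other, because both copied a third person, or by chance.
Any attempt to map influence from written text must tell these explanations apart.
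For a simple model of copying, we show that the cost of doing so changes abruptly with the typical length of a quote.
When quotes are long enough, relative to the size of the vocabulary, a short sample of each person's writing identifies every link of a very large network.
When they are shorter, no method can do this.
The decisive evidence lies in a small number of unusually long matches.
\end{quotation}

A central problem in the study of information flow is to separate direct interactions from those induced by intermediaries and common causes~\cite{schreiber,sun}.
For written communication, Bagrow and Mitchell~\cite{quoter} introduced the quoter model as a setting in which the true interactions are known.
They asked whether measures computed from text can reject spurious links, and how network topology shapes the flow.

The model has since been used to study density and clustering~\cite{pond}, to select estimators for news data~\cite{south}, and to describe evolving networks~\cite{brink}.
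A recent review~\cite{mitchell} still describes the inference of flows on networks as being at a preliminary stage.
We know of no earlier theorem showing that the links of the model can be recovered, or stating how much text this takes.

Here we address both of the original questions for geometric passage lengths, under the assumptions of Sec.~\ref{sec:model}.
Above a threshold, we find the exact exponent of the text length needed for reconstruction, and attain it with a test that reads only two texts at a time.
Below the threshold, we prove that the required length is at least polynomial in the size of the network.
For an independent source in an acyclic network, the same exponent function describes how information decays with distance.

Section~\ref{sec:background} reviews earlier work, and Sec.~\ref{sec:model} gives the model and the theorems.
Section~\ref{sec:analysis} bounds the information on a single link and constructs the test.
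Section~\ref{sec:networks} proves the results on networks, and Sec.~\ref{sec:discussion} describes what remains open.

\section{Background}
\label{sec:background}

\subsection{Match lengths and social information flow}

Let $\Lambda_t$ be the length of the shortest phrase beginning at position $t$ of one text (the ego's) that is absent from the past of another (the alter's).
Building on the entropy estimator of Kontoyiannis \emph{et al.}~\cite{kasw}, Bagrow, Liu, and Mitchell~\cite{blm} measured flow by the cross-entropy estimator
\[
h_\times=\frac{T\log T}{\sum_{t\le T}\Lambda_t}.
\]
Reference~\onlinecite{quoter} approximates $h_\times$ on a single link, and the quote probability disappears from that approximation as $T\to\infty$.
Its simulations show attenuation along chains, and a spurious signal between two individuals who share a source.
South \emph{et al.}~\cite{south} improved the empirical performance of $h_\times$ by normalizing it over network neighborhoods.
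All these measures use the mean match length. Our test uses the upper tail.

\subsection{Related inference problems}

Long chance matches between random sequences were analyzed by Arratia and Waterman~\cite{aw}, and we borrow the exponential tilting of Karlin and Altschul~\cite{ka} to count high-scoring phrases.
Luria and Weinberger~\cite{luria} study the optimal detection of one overlap between two sequencing reads.
In genetics, shared segments are used to infer relatedness~\cite{huff} and to reconstruct pedigrees~\cite{kim}.
The amount of data needed to learn a network has been studied for independent cascades~\cite{ns} and for Hawkes processes~\cite{hawkes}.

In the quoter model the observer has one realization, with no alignment between texts.
A positive fraction of the words are copies, and copies are themselves copied.
The main difficulty is to obtain error probabilities small enough to hold over all pairs of a large network despite this dependence.
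For that step we adapt the moment methods used for upper tails of subgraph counts~\cite{jr}.
We use Fano's and Pinsker's inequalities and data processing in their textbook forms~\cite{ct}.

\section{The quoter model and its threshold}
\label{sec:model}

\subsection{Model components}

The vocabulary $\cA$ has $z$ words, $2\le z\le\infty$, with probabilities $W(a)>0$.
We assume that $\sum_aW(a)^b<\infty$ for some $b<1$, so that the entropy $H$ of $W$ is finite.
This covers finite vocabularies and Zipf laws with exponent $\alpha>1$.
A \emph{phrase} $w$ is a string of $|w|$ words, and $W(w)$ is the product of their probabilities.
Logarithms are natural.

Fix $\theta\in(0,1)$ and $\eta\in(0,1/2]$.
A network on $N$ nodes is a matrix of quote probabilities satisfying
\begin{equation}
q_{ii}=0,\qquad \sum_jq_{ij}\le1-\eta,\qquad q_{ij}\in\{0\}\cup[\eta,1].
\label{eq:class}
\end{equation}
There is a link $j\to i$ when $q_{ij}>0$.
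Cycles are allowed, and a node may be quoted by any number of others.

Node $i$ writes a stream $X_i(1),X_i(2),\ldots$.
Each \emph{site} $(i,t)$ carries four variables, all mutually independent:
\begin{enumerate}
\item a \emph{break}, present with probability $1-\theta$;
\item a \emph{source}, equal to $j$ with probability $q_{ij}$ and otherwise absent;
\item a \emph{lag}, uniform on $\{1,\ldots,t-1\}$;
\item a \emph{fresh word}, with law $W$.
\end{enumerate}
At $t=1$ there is always a break, and there is no source or lag.
A \emph{passage} runs from one break up to the site before the next.
If its first site has source $j$ and lag $\Delta$, then $X_i(u)=X_j(u-\Delta)$ throughout the passage.
Otherwise the passage is \emph{original} and consists of the fresh words at its sites.
The breaks, sources, and lags together form the \emph{genealogy}.

Thus passages have geometric lengths with mean $1/(1-\theta)$, and a quote starts at a uniform position in the neighbor's past.
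This is the mechanism of Ref.~\onlinecite{quoter} with a geometric length distribution, and with time counted in words instead of passages.
The observer knows $W$ and $\theta$ and sees the words, but not the breaks.

\subsection{Main results}

Define
\begin{equation}
f_\theta(b)=\theta^{2-b}\sum_aW(a)^b,\qquad
\beta(\theta)=\inf\{b\in[0,1]:f_\theta(b)\le1\},
\label{eq:beta}
\end{equation}
and write $\beta=\beta(\theta)$.
The function $f_\theta$ is convex, with $f_\theta(0)=z\theta^2$ and $f_\theta(1)=\theta$.
Hence $\beta<1$, we have $f_\theta(b)<1$ for $\beta<b\le1$, and $\beta>0$ exactly when $z\theta^2>1$.
For a uniform vocabulary above this threshold, $\beta=\log(z\theta^2)/\log(z\theta)$.

Let $T^*(N)$ be the least $T$ for which some rule, given the first $T$ words of every stream, returns the exact set of links with probability at least $3/4$ on every $N$-node network satisfying Eq.~\eqref{eq:class}.

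\begin{theorem}[Reconstruction]
\label{thm:main}
Fix $W$, $\theta$, and $\eta$, and let $N\to\infty$.
\begin{enumerate}
\item[(i)] If $z\theta^2>1$, then $T^*(N)=(\log N)^{1/\beta+o(1)}$.
\item[(ii)] If $z\theta^2<1$, then $T^*(N)\ge N^c$ for some $c>0$ and all large $N$.
\end{enumerate}
\end{theorem}

The lower bounds hold for rules that examine all texts jointly.
The upper bound needs only pairwise comparisons.

\begin{theorem}[True and spurious links]
\label{thm:test}
Suppose $z\theta^2>1$ and let $\epsilon>0$.
There is a test, using only the first $T$ words of $i$ and of $j$, that decides whether $j\to i$ with error probability at most $\exp(-T^{\beta-\epsilon})$.
This holds for all $T\ge T_0(W,\theta,\eta,\epsilon)$, all $N$, all networks satisfying Eq.~\eqref{eq:class}, and all $i\ne j$.
\end{theorem}

To describe attenuation, let $K=\lceil\log^2T\rceil$ and consider the mutual information between the alter's past and the ego's next $K$ words,
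\[
\mathcal I_T=I\big(X_j(1),\ldots,X_j(T)\,;\,X_i(T+1),\ldots,X_i(T+K)\big).
\]

\begin{theorem}[Attenuation]
\label{thm:chain}
Fix an acyclic network satisfying Eq.~\eqref{eq:class}.
Suppose that $j$ quotes no one and that the shortest directed path from $j$ to $i$ has $d\ge1$ links. Then
\[
\mathcal I_T=T^{\beta(\theta^d)-1+o(1)}\qquad(T\to\infty).
\]
\end{theorem}

For finite $z$ the exponent therefore reaches its floor of $-1$ exactly when
\begin{equation}
d\ge d^*=\frac{\log z}{2\log(1/\theta)}.
\label{eq:horizon}
\end{equation}

Below, $T$ is large, and $c,C$ denote positive constants that may change from line to line.
They may depend on $W,\theta,\eta$ and on fixed auxiliary parameters.
They depend on the network only in Sec.~\ref{sec:chains}.

\section{Model analysis}
\label{sec:analysis}

\subsection{Information carried by scattered quotes}

Let $X$ be a stream of independent words with law $W$, and let $Y$ be a random phrase of length $L$.
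With $D$ denoting relative entropy, put
\[
\cJ=\E\,D\big(P_{Y\mid X}\,\|\,W^L\big)\ \ge\ I(X;Y).
\]
In our applications the genealogy is independent of $X$, and each word of $Y$ has law $W$ given the genealogy.
If $B$ is an event of the genealogy with probability $\delta$, convexity of relative entropy then gives
\begin{equation}
\cJ\le\cJ_{B^c}+\delta LH,
\label{eq:bad}
\end{equation}
where $\cJ_{B^c}$ is computed conditionally on the complement of $B$.

The following lemma treats a phrase assembled from well-separated parts of $X$.
Let $\phi$ be a random map from a subset of $\{1,\ldots,L\}$ to positions in $X$, independent of $X$.
Its domain is divided into intervals called \emph{runs}.
On each run $\phi$ is a translation, and the images of different runs are more than $L$ apart.
Set $Y(r)=X(\phi(r))$ on the domain, and fill the other positions with independent words of law $W$.
Write $[R\to s]$ for the event that the interval $R$ lies within one run and its image begins at $s$.

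\begin{lemma}
\label{lem:info}
Suppose there are $A\ge1$ and a function $\rho$ such that, for all disjoint intervals $R_l$ and all positions $s_l$,
\begin{equation}
\PP\big(\text{the events }[R_l\to s_l]\text{ all occur, in distinct runs}\big)\le A\prod_l\rho(|R_l|,s_l).
\label{eq:product}
\end{equation}
Then for $0\le b<1$ and $\gamma=1-b$,
\[
\cJ\le\log A+\frac L\gamma\sum_{R,s}\PP[R\to s]\,\rho(|R|,s)^\gamma\Big(\sum_aW(a)^b\Big)^{|R|}.
\]
\end{lemma}

\begin{proof}
Let $\phi'$ be an independent copy of $\phi$. The likelihood ratio is
\[
\mathcal L=\frac{P(Y\mid X)}{W(Y)}=\E_{\phi'}\prod_{r\in\operatorname{dom}\phi'}\frac{\mathbf 1\{X(\phi'(r))=Y(r)\}}{W(Y(r))},
\]
and Jensen's inequality gives $\cJ\le\E\log\E[\mathcal L\mid\phi,Y]$.
Since $\phi$ is injective, $Y$ has law $W^L$ and is independent of $\phi$.
Given $\phi$ and $Y$, the words of $X$ outside the image of $\phi$ remain independent with law $W$.
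The factor indexed by $r$ therefore averages to $1$ unless $\phi'(r)$ lies in that image.
In the latter case it is at most $1/W(Y(r))$.

The image of a run of $\phi'$ meets the image of at most one run of $\phi$.
The intersection has the form $\phi'(R')=\phi(R)$ for intervals $R,R'$ of equal length.
Summing Eq.~\eqref{eq:product} over the possible collections of such pairs gives
\[
\E[\mathcal L\mid\phi,Y]\le A\prod_{(R,R')}\left(1+\frac{\rho(|R|,\phi(\min R))}{W(Y_{R'})}\right).
\]
Here $R$ ranges over intervals within a run of $\phi$, and $R'$ over the at most $L$ intervals of the same length.
Now use $\log(1+u)\le u^\gamma/\gamma$ and $\E\,W(Y_{R'})^{-\gamma}=(\sum_aW(a)^b)^{|R|}$.
\end{proof}

\subsection{Information on a single link}

Suppose the alter quotes no one and the ego quotes only the alter.
Let $D_T$ be the value of $\cJ$ when $X$ is the alter's stream and $Y$ consists of the ego's first $T$ words.

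\begin{proposition}
\label{prop:link}
If $0\le b<1$ and $f_\theta(b)<1$, then $D_T\le C\sum_{t\le T}t^{b-1}$.
\end{proposition}

\begin{proof}
We reveal only a small fraction of the ego's breaks, so that an unbroken passage remains hidden.
Mark each break independently with probability $\pi$.
Given the marks, each unmarked site after the first lacks a break, independently, with probability $\theta'=\theta/(1-\pi(1-\theta))$.
Choose $\pi>0$ so small that $f_{\theta'}(b)\le1$.

The marks cut the ego's text into stretches, which are independent given $X$ and the marks.
By convexity, $D_T$ is at most the expected sum of the values of $\cJ$ for these stretches.

Consider a stretch of length $L$ starting at time $t$.
If $16L^3>t$, then $\cJ\le LH\le CL^4/t$.
Otherwise let $B$ be the event that two of its quotes are copied from places within distance $L$ of each other.
Each lag has at least $t/2$ equally likely values, so $\PP(B)\le8L^3/t\le1/2$.

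Conditionally on $B^c$ we are in the setting of Lemma~\ref{lem:info}, with the quoted passages as runs.
The events in Eq.~\eqref{eq:product} require each $R_l$ to be unbroken and prescribe the lags of distinct passages.
We may thus take
\[
A=\frac1{1-\PP(B)},\qquad \rho(\ell,s)=\frac{2\theta'^{\,\ell-1}}t.
\]
Also $\sum_s\PP([R\to s]\mid B^c)\le2\theta'^{\,|R|-1}$.
Since $\theta'^{\,1+\gamma}\sum_aW(a)^b=f_{\theta'}(b)\le1$, the lemma and Eq.~\eqref{eq:bad} give $\cJ\le CL^4t^{b-1}$.

The length of a stretch starting at $t$ has a geometric tail, so its fourth moment is bounded.
Summing over $t$ proves the claim.
\end{proof}

Constant and Poisson lengths, as simulated in Ref.~\onlinecite{quoter}, also give $D_T=O(\log T)$ when $z$ is finite.
To see this, let passage lengths be independent copies of any positive integer variable $\lambda$ with $\E[\lambda z^\lambda]<\infty$, and reveal every break.
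A quote of length $\ell$ at time $t$ is drawn from the empirical law $\mu$ of $t-1$ overlapping phrases of $X$.
We have $\operatorname{Var}\mu(w)\le(2\ell-1)W(w)/(t-1)$, so
\[
\E\,D(\mu\,\|\,W^\ell)\le\sum_w\frac{\operatorname{Var}\mu(w)}{W(w)}\le\frac{2\ell z^\ell}{t-1}.
\]
Averaging over $\ell$ and summing over $t$ gives the bound.

\subsection{Significant phrases}
\label{sec:phrases}

Now suppose $z\theta^2>1$.
If $z$ is finite, put $\cA_0=\cA$.
Otherwise let $\cA_0$ be a large finite subset of $\cA$.
Restricting the sum in Eq.~\eqref{eq:beta} to $\cA_0$ gives an exponent that tends to $\beta$ as $\cA_0$ grows, by monotone convergence.
It is therefore enough to prove Theorem~\ref{thm:test} with the restricted exponent.
Whenever we use significant phrases, $f_\theta$ and $\beta$ denote the restricted quantities, so $f_\theta(\beta)=1$.
Let $w_*=\min_{a\in\cA_0}W(a)$.

Give each phrase over $\cA_0$ the score $\sigma(w)=\theta^{|w|}/W(w)$, and set
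\[
g=e^{\sqrt{\log T}},\qquad k=\lceil C_0\log T\rceil,\qquad \nu=T^\beta g^{\beta-1},\qquad n=\nu/\sqrt g,
\]
where $C_0$ is a large constant.
The factor $g$ exceeds every power of $\log T$ but is $T^{o(1)}$.

Call $w$ \emph{significant} if $|w|\le k$, $\sigma(w)\ge Tg$, and no shorter contiguous subphrase has score at least $Tg$.
Let $\cD$ be the set of significant phrases, and $\cD_\ell$ those of length $\ell$.
For $w\in\cD$ and every contiguous subphrase $v$ of $w$, including $w$ itself,
\begin{equation}
\sigma(v)\le Tg/w_*,\qquad |w|\ge\frac{\log T}{\log(1/w_*)}.
\label{eq:sub}
\end{equation}

\begin{lemma}
\label{lem:phrases}
(a) $T^2\sum_{w\in\cD}W(w)^2\le\nu/g$.
(b) Some $\ell$ satisfies $T\theta^\ell W(\cD_\ell)\ge c\nu/k^2$.
\end{lemma}

\begin{proof}
The weights $V(a)=\theta^{2-\beta}W(a)^\beta$ form a probability distribution on $\cA_0$, and $\theta^{|w|}W(w)=V(w)\sigma(w)^{\beta-1}$.
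For $w\in\cD$, Eq.~\eqref{eq:sub} therefore gives
\[
w_*\nu V(w)\le T\theta^{|w|}W(w)\le\nu V(w).
\]
No significant phrase is a prefix of another, so $V(\cD)\le1$.
Together with $W(w)\le\theta^{|w|}/(Tg)$, this proves (a).

Convexity and $f_\theta(1)<f_\theta(\beta)$ imply $\sum_aV(a)\log\sigma(a)=-f_\theta'(\beta)>0$.
For large $C_0$, a string of $k$ independent words with law $V$ thus has score at least $Tg$ with probability at least $1/2$.
Such a string contains a significant phrase.
A union bound over its position and length gives $V(\cD_\ell)\ge1/(2k^2)$ for some $\ell$, proving (b).
\end{proof}

\medskip\noindent\textbf{The test.}
Let the \emph{alter's range} be the sites of $j$ with times in $(T/4,T/2]$, and the \emph{ego's range} the sites of $i$ with times in $(3T/4,T]$.
Let $S_{ij}$ be the number of distinct significant phrases that occur in both ranges.
We declare the link $j\to i$ if and only if $S_{ij}\ge n$.

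For a uniform vocabulary, $S_{ij}$ simply counts shared phrases of length $\lceil\log(Tg)/\log(z\theta)\rceil$.
This exceeds the typical chance match length $\log T/\log z$ by a constant factor.

\section{The quoter model on networks}
\label{sec:networks}

\subsection{Tracing words to their origins}

We reveal the genealogy backward in time, a little at a time.
Recall that $K=\lceil\log^2T\rceil$.
A \emph{piece} is an interval of at most $K$ sites in one stream.
The time of an interval is that of its first site.
The \emph{zone} of a piece consists of the sites of its stream within distance $K$ of it.

To \emph{open} a piece is to reveal the breaks and sources in its zone.
This cuts the piece into \emph{fragments}, its intersections with passages, each original or quoted.
To \emph{follow} a quoted fragment is to reveal the lag of its passage.
This locates its \emph{parent}, the piece from which it was copied.

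A piece \emph{collides} if its zone meets the zone of a piece already opened.
We open a piece only if it does not collide and its time is at least $5K$.
A tracing \emph{aborts} if an opened piece has no break in the $K$ sites before it, or if some word has been followed more than $K$ times.

Every revealed variable lies in an opened zone, and opened zones are disjoint.
In the absence of an abort, distinct fragments belong to passages starting at distinct sites within those zones.
The following statements therefore hold conditionally on everything previously revealed.

\begin{enumerate}
\item[(T1)] When a piece is opened, given disjoint intervals $R_l$ within it are all unbroken with probability $\prod_l\theta^{|R_l|-1}$. A given word lies in a quoted fragment with probability at most $1-\eta$.
\item[(T2)] When a fragment is followed, the parent of a word at time $u$ is uniform on a set of at least $u/2$ earlier times. Each opened zone accounts for at most $6K$ times at which the parent piece would collide.
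\item[(T3)] Words traced to original fragments equal distinct, previously unrevealed fresh words. They are therefore independent with law $W$.
\item[(T4)] Tracing at most $2K$ words opens at most $K^3$ pieces. It aborts with probability at most $K^3\theta^K+2K(1-\eta)^K$, which is smaller than every fixed power of $1/T$.
\end{enumerate}
For (T2), note that the passage containing the word starts no earlier than $u-2K$.

The first of two estimates shows that an individual word is unlikely to run into what has already been revealed.

\begin{lemma}
\label{lem:word}
For each $\epsilon>0$ there is $c_1>0$ with the following property.
Suppose at most $M\ge1$ zones are opened in all.
Follow a word of an opened piece whose time is at least $MT^{2\epsilon}$.
Call the word \emph{lost} if it reaches a piece that collides or has time below $MT^\epsilon$.
The conditional probability of loss is at most $T^{-c_1}$.
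\end{lemma}

\begin{proof}
Let $u_0>u_1>\cdots$ be the times of the word and its ancestors, stopping at a loss.
By (T2), the conditional mean of $u_{r+1}^{-1/2}$ is at most
\[
\frac2{u_r}\sum_{s<u_r}s^{-1/2}\le4u_r^{-1/2}.
\]
Reaching a piece before time $MT^\epsilon$ requires $u_r\le2MT^\epsilon$.
By Markov's inequality, this happens within $r$ steps with probability at most $C4^rT^{-\epsilon/2}$.
Each step collides with probability at most $12KT^{-\epsilon}$, by (T2).
More than $r$ steps occur with probability at most $(1-\eta)^r$, by (T1).
Take $r=\lfloor\epsilon\log T/(4\log4)\rfloor$.
\end{proof}

The second estimate shows that long fragments seldom survive repeated copying.
Fix $c_2>0$ and $m=\lfloor c_2\log T\rfloor$.
Call a fragment \emph{long} if it has at least $m$ words, and \emph{short} otherwise. Put
\[
\kappa=2K\theta^{m-1}(1+\log T)\le T^{-c}.
\]

\begin{lemma}
\label{lem:long}
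Start from a quoted fragment with time in $[T/4,T]$, called generation $0$.
Generation $r+1$ consists of the long quoted fragments in those parents of generation $r$ that are opened.
Before each fragment is followed, declare at most $G$ times forbidden.
The probability that a fragment of generation $r$ has its parent at a forbidden time is at most $8G\kappa^r/T$.
\end{lemma}

\begin{proof}
Let $A_r$ be the expected sum of the reciprocal times of the fragments in generation $r$, so $A_0\le4/T$.
A fragment at time $u$ has its parent at time $s$ with probability at most $2/u$.
If opened, that parent has on average at most $K\theta^{m-1}$ long fragments, all at times at least $s$.
Summing over $s\le T$ gives $A_{r+1}\le\kappa A_r$.
By (T2), the probability in question is at most $2GA_r$.
\end{proof}

\subsection{True links}
\label{sec:true}

Suppose $j\to i$, and take $\ell$ from Lemma~\ref{lem:phrases}(b).
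Choose at least $T/(5k)$ disjoint intervals of length $\ell$ in the ego's range.
Call one \emph{useful} if its only break is at its first site, the source there is $j$, and the copied interval lies in the alter's range.
These events are independent, each with probability at least $(1-\theta)\theta^{\ell-1}\eta/5$.

For a small constant $c$, put $M_1=\lfloor cT\theta^\ell/k\rfloor$.
Lemma~\ref{lem:phrases}(b) shows that $M_1/n\to\infty$.
By the Chernoff bound, there are at least $M_1$ useful intervals except with probability $e^{-n}$.

Given which intervals are useful, the copied intervals are independent and uniform in the alter's range.
They are also independent of all variables at times up to $3T/4$.
Trace the first $M_1$ of them in turn, abandoning a tracing upon a collision, loss, or abort.
This opens at most $M=M_1K^3$ zones.
By Eq.~\eqref{eq:sub}, $M\le T^{1-3\epsilon'}$ for some $\epsilon'>0$.

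Each copied interval collides at the outset with conditional probability $O(KM/T)$.
By Lemma~\ref{lem:word}, applied with $\epsilon'$, and by (T4), it is traced completely with conditional probability at least $1/2$.
In that case (T3) shows that it spells a new sample from $W^\ell$.

As long as fewer than $n$ distinct members of $\cD_\ell$ have been collected, their total $W$-probability is at most $n/(Tg)\le W(\cD_\ell)/2$.
Each tracing therefore adds a new member with conditional probability at least $W(\cD_\ell)/4$.
Since $M_1W(\cD_\ell)\ge c\nu/k^3$, and this is much larger than $n$, a second Chernoff bound gives
\begin{equation}
\PP(S_{ij}<n)\le2e^{-n}.
\label{eq:miss}
\end{equation}

\subsection{Spurious links}
\label{sec:spurious}

Now suppose $q_{ij}=0$.
We show that the expected number of apparent matches stays small even after we condition on a large part of the genealogy.
Iterating this estimate will give an exponential tail bound.

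Fix $0<\epsilon<\beta/4$ and put
\[
M=T^{\beta-3\epsilon},\qquad x=MT^{2\epsilon}=T^{\beta-\epsilon}.
\]
Take $c_1$ from Lemma~\ref{lem:word}, and choose $c_2$ so small that $w_*^{-m}\le T^{c_1/2}$.

A \emph{state} is the record of previous tracings that have opened at most $M-K^3$ zones, which we call \emph{old}.
A \emph{window} is an interval of at most $k$ sites in the ego's or the alter's range.
From any state we can run the following two kinds of \emph{probe}.
Each probe opens at most $K^3$ zones and either succeeds or fails.
An abort always counts as a success.

\medskip\noindent\textbf{Window probe.}
Given a window $I$, succeed at once if it collides.
Otherwise open it and follow all long quoted fragments, generation by generation.
Succeed as soon as a parent collides or has time below $x$.
If this never happens, fail.

\medskip\noindent\textbf{Pair probe.}
Take windows $I,J$ of equal length in the alter's and the ego's ranges, respectively.
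\begin{enumerate}
\item Fail if either window collides. Otherwise open both.
\item Treat the long quoted fragments of $I$ and $J$ one at a time, following only long fragments as in Lemma~\ref{lem:long}.
Fail if a parent has time below $x$ or collides with an old zone.
If a parent collides only with zones opened by this probe, \emph{discard} the starting fragment, with everything traced from it, and move to the next.
\item Treat the remaining short quoted fragments one at a time, tracing each completely.
Discard such a fragment if one of its words is lost in the sense of Lemma~\ref{lem:word}.
\item Reveal the words of $I$ and $J$ that were not discarded.
Succeed if some significant phrase of length $|I|$ agrees with them in both windows.
\end{enumerate}

\begin{lemma}
\label{lem:probes}
From any state, (a) at least $S_{ij}$ probes succeed, and (b) the conditional expected number of successful probes is at most $n/2$.
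\end{lemma}

\begin{proof}
(a) For each phrase counted by $S_{ij}$, choose occurrences $I$ and $J$ in the two ranges.
Suppose both window probes fail.
They have then inspected every piece reachable from $I$ or $J$ through long fragments, and none of these has time below $x$ or collides with an old zone.
The pair probe therefore cannot fail in steps 1 and 2, and the phrase makes it succeed.
Different phrases occupy different windows, so they give different successful probes.

(b) At most $6KMk$ windows collide at the outset.
There are at most $Tk$ windows, each with at most $k$ fragments.
Apply Lemma~\ref{lem:long} with $G=6KM+x$, sum over generations, and use (T4).
The expected number of successful window probes is $O(k^2x)$, which is at most $n/4$.

Next fix a pair probe and a significant phrase $w$ of the right length.
Each fragment $F$ accounts for an interval of positions in one window; let $w_F$ be the corresponding subphrase of $w$.
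By (T3), the probability of reaching step 4 and agreeing with $w$ is at most
\begin{equation}
W(w)^2\,\E\,\Pi,\qquad \Pi=\prod_{F\text{ discarded}}\frac1{W(w_F)}.
\label{eq:pi}
\end{equation}
We claim that $\E\,\Pi\le3$.

Step 3 treats at most $2k$ fragments, all at times at least $x$.
By Lemma~\ref{lem:word}, each is discarded with conditional probability at most $mT^{-c_1}$.
This step therefore multiplies the expectation by at most
\[
\big(1+mT^{-c_1}w_*^{-m}\big)^{2k}\le2.
\]

For step 2, list the long quoted fragments of the two windows as $F_1,\ldots,F_p$, in the order treated.
Here $p\le2k/m=O(1)$, so there are $T^{o(1)}$ possible lists.
By (T1), a given list occurs with probability at most $\prod_l\theta^{|F_l|-1}$.
By Lemma~\ref{lem:long} with $G=6K^4$, each $F_l$ is discarded with conditional probability at most $\zeta=96K^4/T$.

For $F_1$ we can do better, and this is where the absence of the link is used.
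When $F_1$ is followed, the probe has opened only $I$ and $J$.
If $F_1$ lies in $J$, its parent is in neither stream, because $q_{ii}=q_{ij}=0$.
If $F_1$ lies in $I$, its parent is not in stream $j$, and is too early to collide with $J$.
Generation $0$ thus cannot cause $F_1$ to be discarded, and the probability of discarding it is at most $\kappa\zeta$.

A nonempty list consequently contributes at most
\[
\left(\theta^{m-1}+\frac{\kappa\zeta\,\sigma(w_{F_1})}\theta\right)
\prod_{l=2}^p\left(\theta^{m-1}+\frac{\zeta\,\sigma(w_{F_l})}\theta\right)
\]
to the expectation after step 2.
By Eq.~\eqref{eq:sub}, $\zeta\sigma(w_F)\le T^{o(1)}$.
Since $\theta^{m-1}\le\kappa\le T^{-c}$, all nonempty lists together contribute $o(1)$.
The empty list contributes at most $1$, and the claim follows.

Sum Eq.~\eqref{eq:pi} over $w\in\cD$ and over the at most $T^2$ pairs of windows of length $|w|$.
By Lemma~\ref{lem:phrases}(a) and (T4), the expected number of successful pair probes is at most $3\nu/g+1\le n/4$.
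\end{proof}

Let $r=\lfloor M/K^3\rfloor$.
Consider sequences of $r$ probes, with repetitions allowed, in which each probe starts from the state left by its predecessors.
Let $Z$ be the number of sequences in which every probe succeeds.
Applying Lemma~\ref{lem:probes}(b) successively gives $\E Z\le(n/2)^r$.
On the event $S_{ij}\ge n$, part (a) gives $Z\ge n^r$. Hence
\begin{equation}
\PP(S_{ij}\ge n)\le2^{-r}\le\exp(-T^{\beta-4\epsilon}).
\label{eq:false}
\end{equation}
No constant here depends on the network.
Since $\epsilon$ can be arbitrarily small and $n=T^{\beta-o(1)}$, Eqs.~\eqref{eq:miss} and \eqref{eq:false} prove Theorem~\ref{thm:test}. \qed

\subsection{Large networks}

We now prove Theorem~\ref{thm:main}.
If $z\theta^2>1$, apply the test to every ordered pair.
The probability of any error is at most $N^2\exp(-T^{\beta-\epsilon})$.
Thus $T^*(N)\le\lceil(3\log N)^{1/(\beta-\epsilon)}\rceil$ for every $0<\epsilon<\beta$ and all large $N$.

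For the lower bounds, let node $N$ quote a single node $U$, chosen uniformly from the other $N-1$, with probability $\eta$.
Let there be no other links.
For each value of $U$, the relative entropy of the observed texts with respect to independent words is $D_T$.
The mutual information between $U$ and the texts is therefore at most $D_T$.
By Fano's inequality, success with probability $3/4$ requires
\begin{equation}
D_T\ge\tfrac34\log(N-1)-\log2.
\label{eq:fano}
\end{equation}
Proposition~\ref{prop:link} gives $D_T\le CT^b$ for every $b\in(\beta,1)$, which completes (i).
If $z\theta^2<1$, we may take $b=0$ and obtain $D_T\le C(1+\log T)$, which proves (ii). \qed

\medskip
Equation~\eqref{eq:fano} does not use geometric lengths.
The bound following Proposition~\ref{prop:link} thus shows that the conclusion of (ii) also holds for constant and Poisson passage lengths on a finite vocabulary.

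\subsection{Chains of quoters}
\label{sec:chains}

It remains to prove Theorem~\ref{thm:chain}.
Write $Y$ for the ego's next $K$ words and $\beta_d=\beta(\theta^d)$.
The stream $X_j$ consists of independent words with law $W$.

\medskip\noindent\textbf{Upper bound.}
Trace all of $Y$.
Let $B$ be the event of a collision, an abort, or a piece with time below $5K$; stop the tracing if $B$ occurs.
Since the network is acyclic, each word is followed at most $N$ times.
By iterating (T2), the $r$th ancestor of a given word is reached at a given time $s$ with probability at most
\begin{equation}
\frac2T\big(2+2\log(2T)\big)^{r-1}=T^{-1+o(1)}.
\label{eq:green}
\end{equation}
A step from time $s$ collides with probability at most $12K^4/s$.
Summing over words, steps, and times, and using (T4), gives $\delta=\PP(B)\le T^{-1+o(1)}$.

Conditionally on $B^c$, Lemma~\ref{lem:info} applies with $L=K$.
The runs are the intervals of $Y$ traced to single pieces of stream $j$.
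For $[R\to s]$ to occur, $R$ must remain unbroken in at least $d$ opened pieces before it reaches $j$.
Its last step starts from a time $u>s$ and must land at $s$, which has conditional probability at most $2/s$.
Disjoint intervals use disjoint break variables, and distinct runs have distinct last steps.
Multiplying the conditional probabilities from (T1) and (T2) verifies Eq.~\eqref{eq:product} with
\[
A=\frac1{1-\delta},\qquad\rho(\ell,s)=\frac{2\theta^{d(\ell-1)}}s.
\]
Including the same factors from (T1) in the derivation of Eq.~\eqref{eq:green} gives
\[
\PP([R\to s]\mid B^c)\le\theta^{d(|R|-1)}T^{-1+o(1)}.
\]

For $b\in(\beta_d,1)$ we have $f_{\theta^d}(b)<1$.
Lemma~\ref{lem:info} and Eq.~\eqref{eq:bad} therefore yield
\[
\mathcal I_T\le T^{-1+o(1)}\Big(1+\sum_{s\le2T}s^{b-1}\Big)=T^{b-1+o(1)}.
\]
Now let $b$ decrease to $\beta_d$.

\medskip\noindent\textbf{Lower bound.}
Fix a shortest path from $j$ to $i$, and let $\ell=O(\log T)$.
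Consider the event that the first $\ell$ words of $Y$ are traced unbroken along this path, with a break at the first site of each piece outside stream $j$, and with each step landing between one quarter and one half of the current time.
The path visits distinct nodes, so this event has probability at least $c\theta^{d\ell}$.
On it, these words are a copy of $\ell$ consecutive words among $X_j(1),\ldots,X_j(T)$.

Suppose $\beta_d>0$, and construct the significant phrases of Sec.~\ref{sec:phrases} with $\theta^d$ in place of $\theta$.
Let $E$ be the event that $Y$ begins with a significant phrase occurring in the first $T$ words of $j$.
By Lemma~\ref{lem:phrases}(b), its probability is $P_1\ge c\nu/(k^2T)$.

If the two texts are instead drawn independently from their marginal laws, the probability of $E$ is
\[
P_0\le\delta+T\sum_{w\in\cD}W(w)^2\le\delta+\frac\nu{gT}=o(P_1).
\]
Here we used that $Y$ has law $W^K$ given $B^c$.
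Data processing gives
\[
\mathcal I_T\ge P_1\log(P_1/P_0)-P_1\ge P_1.
\]
This is at least $T^{\beta_d-1-o(1)}$; when $z=\infty$, we let $\cA_0$ grow to reach the full exponent.

Finally suppose $\beta_d=0$.
Let $\omega_s$ be the probability that the first word of $Y$ originates at site $(j,s)$.
The path event with $\ell=1$ gives $\sum_{s\le T}\omega_s\ge c$.
For any fixed word $a$,
\[
\PP\big(Y(1)=a\mid X_j(1),\ldots,X_j(T)\big)-W(a)=\sum_{s\le T}\omega_s\big(\mathbf 1\{X_j(s)=a\}-W(a)\big).
\]
Pinsker's inequality and the Cauchy--Schwarz inequality give $\mathcal I_T\ge c\sum_{s\le T}\omega_s^2\ge c/T$.
This completes the proof. \qed

\section{Discussion}
\label{sec:discussion}

Above the threshold, true and spurious links can be separated without conditioning on any third party.
The reason is that indirect transmission requires a phrase to survive copying more than once.
At the lengths selected by the test, this extra cost pushes the indirect matches below the level of chance coincidences, while direct matches remain above it.
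The in-degree bound implied by Eq.~\eqref{eq:class} and the strengths of the links do not enter the exponent.

The condition $z\theta^2=1$ has the same form as the Kesten--Stigum threshold for broadcasting on trees~\cite{ekps}, with the number of possible next words in the role of the branching number.
For a binary vocabulary it corresponds to a mean passage length of about $3.41$.
For larger vocabularies it reappears as the horizon in Eq.~\eqref{eq:horizon}: with $z=1000$ and mean passage length $3$, we have $d^*\approx8.5$.
An infinite Zipf vocabulary with exponent $\alpha$ has no finite horizon, and $\beta(\theta^d)$ decreases toward $1/\alpha$.

These results are asymptotic.
We have not optimized the test for finite texts, and the constant $c$ in the polynomial lower bounds may be very small, particularly for Poisson lengths on a large vocabulary.
We have not proved a matching polynomial upper bound below the threshold.
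At $z\theta^2=1$, Proposition~\ref{prop:link} and Eq.~\eqref{eq:fano} show that no fixed power of $\log N$ suffices, but they do not identify the exact order.
Nor do we determine the best performance attainable by $h_\times$ itself.

Several extensions would bring the theory closer to data.
These include estimating $W$ and $\theta$ from the texts, allowing vocabularies to differ between individuals, and favoring recent passages as sources.
It would also be useful to extend Theorem~\ref{thm:chain} to networks with cycles, where feedback can amplify a source's earliest words.

\end{document}
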